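\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,float}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\na}{\nabla}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\sm}{sm}
\DeclareMathOperator{\cl}{cl}

\title{Sample Complexity of Non-Convex Stochastic Optimization\\
with Arbitrarily Small Noise under Generalized Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
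Under $(L_0,L_1)$-smoothness and small multiplicative noise, Normalized STORM finds an
$\epsilon$-stationary point from $O(H)$ samples, where
$H=\Delta L_0\epsilon^{-2}+\Delta L_1\epsilon^{-1}$ and $\Delta$ is the initial gap. Since $H$ is also
the number of steps needed without noise, this regime is regarded as being as easy as deterministic
optimization. However, a noiseless problem needs only one sample, and the known $\Omega(H)$ lower
bounds count gradient evaluations. We determine how many samples are needed when each may be
re-evaluated any dimension-independent number of times. Under expected smoothness and expected affine
noise, the answer is $\Theta(H)$ for every noise level $\sigma\in(0,1]$, with constants independent of
$\sigma$. Under almost sure smoothness, it lies between $\Omega(H/\log(H/\sigma))$ and
$O(1+H/\log(1/\sigma))$, so a bounded number of samples suffices only for exponentially small noise.
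If the multiplicative noise is bounded almost surely by $\sigma_1$, there is a threshold: one sample is
enough for $\sigma_1<1$, while $\Omega(H/\log H)$ samples are necessary for every fixed $\sigma_1>1$.
The lower bounds hold for all randomized algorithms.
\end{abstract}

\section{Introduction}

We ask how much data is required to find a stationary point of
\begin{equation}\label{eq:problem}
F(x)=\E_{\Xi\sim\mathcal D}\left[f(x,\Xi)\right],\qquad x\in\R^d,
\end{equation}
when the losses are non-convex and their gradients are almost noiseless.

For large noise, variance-reduced methods \citep{fang2018,cutkosky2019} solve this problem with
$O(\epsilon^{-3})$ gradient evaluations, which is optimal \citep{arjevani2023}. \citet{liu2023} obtained
this rate for Normalized STORM with a constant batch size, under $(L_0,L_1)$-smoothness and noise of
size $\sigma_0+\sigma_1\|\na F(x)\|$. They singled out one consequence of their theorem. When
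$\sigma_0=0$ and $\sigma_1=O(1)$, the number of samples drops to the order of
\[
H\coloneqq\frac{\Delta L_0}{\epsilon^2}+\frac{\Delta L_1}{\epsilon},
\]
which equals the number of iterations for a deterministic problem.

This comparison leaves a gap. It is known that $\Omega(H)$ \emph{evaluations} are necessary, even without
noise \citep{carmon2020,liang2026}. But without noise they can all be made on the same \emph{sample}.
One would therefore expect an algorithm that revisits its data to need fewer and fewer samples as the
noise decreases. For convex problems this is true, as the sample complexity is
$\sigma_0^2/\epsilon^2$ up to logarithms \citep{foster2019}. For Problem \eqref{eq:problem} with small
noise, we know of no earlier result that excludes a constant number of samples.

We show that the expectation is wrong, and that the $O(H)$ sample bound of \citet{liu2023} cannot be
improved at any positive noise level. Their paper states both the smoothness and the noise assumption in
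two forms, almost surely and in expectation, in order to obtain two kinds of guarantee. It turns out
that these forms lead to very different sample complexities.

\subsection{Our Contributions}

The following table gives the sample complexity for $\sigma_0=0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Smoothness & Noise bound & Noise level & Samples\\
\hline
expected & expected & $0<\sigma_1\le1$ & $\Theta(H)$\\
almost sure & expected & $0<\sigma_1\le1/H$ & $\Theta(1+H/\log(1/\sigma_1))$\\
almost sure & expected & $1/H\le\sigma_1\le1$ & $\Omega(H/\log H)$ and $O(H)$\\
either & almost sure & $\sigma_1<1$ & $1$\\
either & almost sure & fixed $\sigma_1>1$ & $\Omega(H/\log H)$ and $O(H)$\\
\hline
\end{tabular}
\end{center}

The first row shows that the sample complexity is discontinuous at zero noise, where it jumps from $1$
to $\Theta(H)$. The second shows that almost sure smoothness removes the discontinuity, but that each
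sample is then worth only $\Theta(\log(1/\sigma_1))$ gradient steps. The last two rows locate a
threshold at $\sigma_1=1$.

The first three rows remain valid for $\sigma_0>0$, with $\sigma_1$ replaced by
$\sigma_1+\sigma_0/\epsilon$. To our knowledge, they are new even for standard smoothness and bounded
variance. All results allow $L_0=0$ or $L_1=0$.

\subsection{Related Work}

\textbf{Generalized smoothness and multiplicative noise:} The $(L_0,L_1)$ condition is due to
\citet{zhang2020why}, and we use the form given by \citet{zhang2020improved}. The case $\sigma_0=0$ is
known as strong growth, under which SGD attains the rate $\epsilon^{-2}$ \citep{vaswani2019}.
\citet{khaled2020} discuss its almost sure and expected versions. That gradient methods tolerate
relative errors below one is classical \citep{polyak1987}, and the fourth row of the table is an
instance of this fact.

\textbf{Lower bounds for stationary points:} The closest results are the oracle lower bounds of
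\citet{carmon2020} and \citet{arjevani2023}, and their extension to $(L_0,L_1)$-smooth objectives by
\citet{liang2026}. \citet{chen2026} prove an $\widetilde\Omega(\epsilon^{-3})$ bound, at a fixed noise
level, for algorithms that store and revisit individually smooth samples. All these works charge for
every evaluation. \citet{foster2019} separate samples from evaluations and prove that
$\Omega(\sigma_0^2/\epsilon^2)$ samples are needed, which is vacuous in our regime. We borrow chain
functions, soft projections and random rotations from \citet{woodworth2016} and \citet{carmon2020}.

\textbf{Reusing data:} Taking several steps on one batch is called data echoing, and was analyzed for
convex losses by \citet{agarwal2020}. Our upper bound compares two trajectories, as in the stability
analysis of \citet{hardt2016}. Our lower bounds force the iterate to identify the samples that produced
it, and then make those samples useless. This principle comes from fingerprinting codes
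\citep{boneh1998} and their use in adaptive data analysis \citep{hardt2014,steinke2015}. A related idea
appears in the lower bound of \citet{amir2021} for full-batch convex methods. What is new here is a way
to trace samples whose gradients are arbitrarily close to the mean, inside a smooth loss that the
algorithm can probe at will.

\section{Preliminaries}

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm.
The letters $c,C$ denote positive absolute constants that may change from line to line. For a locally
Lipschitz map $G$, let
$\lip G(x)=\limsup_{y\to x}\|G(y)-G(x)\|/\|y-x\|$. The integral of $\lip G$ along a segment bounds the
change of $G$ between its endpoints.

\subsection{$(L_0,L_1)$-Smoothness}

\begin{defn}
A differentiable $F$ is $(L_0,L_1)$-smooth if
$\|\na F(x)-\na F(y)\|\le(L_0+L_1\|\na F(x)\|)\|x-y\|$ whenever $\|x-y\|\le1/L_1$.
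\end{defn}

\begin{lem}[{\citealp[Lemma 2.2]{liu2023}}]\label{lem:descent}
If $F$ is $(L_0,L_1)$-smooth and $\|x-y\|\le1/L_1$, then
\[
F(y)\le F(x)+\langle\na F(x),y-x\rangle+\tfrac12(L_0+L_1\|\na F(x)\|)\|x-y\|^2.
\]
\end{lem}

\subsection{Problem Setup}

We keep the assumptions and the numbering of \citet{liu2023}, with the origin as initial point.

\textbf{1. Bounded gap:} $F(0)-\inf F\le\Delta$.

\textbf{2. Unbiased gradients:} $\E[\na f(x,\Xi)]=\na F(x)$ for all $x$.

\textbf{3A. Almost sure smoothness:} Almost surely, for all $x,y$ with $\|x-y\|\le1/L_1$,
\[
\|\na f(x,\Xi)-\na f(y,\Xi)\|\le(L_0+L_1\|\na F(x)\|)\|x-y\|.
\]

\textbf{3B. Expected smoothness:} The same bound holds for
$(\E\|\na f(x,\Xi)-\na f(y,\Xi)\|^2)^{1/2}$.

\textbf{4A. Almost sure affine noise:} Almost surely,
$\|\na f(x,\Xi)-\na F(x)\|\le\sigma_0+\sigma_1\|\na F(x)\|$ for all $x$.

\textbf{4B. Expected affine noise:}
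$\E\|\na f(x,\Xi)-\na F(x)\|^2\le\sigma_0^2+\sigma_1^2\|\na F(x)\|^2$ for all $x$.

\medskip
Either form of Assumption 3 makes $F$ $(L_0,L_1)$-smooth. For a target accuracy $\epsilon$, put
\[
\Lambda\coloneqq L_0/\epsilon+L_1,\qquad\sigma\coloneqq\sigma_0/\epsilon+\sigma_1,
\]
so that $H=\Delta\Lambda/\epsilon$. We assume $H\ge2$ throughout.

An \emph{$(n,Q)$-algorithm} works with independent samples $\Xi_1,\dots,\Xi_n\sim\mathcal D$. It makes
at most $Q$ adaptive queries $(i,x)\in[n]\times\R^d$, each answered by $f(x,\Xi_i)$ and
$\na f(x,\Xi_i)$, and then returns any point $\hat x$. It may be randomized, and it knows all the
parameters.

\begin{defn}
For $X,Y\in\{A,B\}$, the sample complexity $N_{XY}$ is the least $n\ge1$ for which there is a finite
$Q$ with the following property. In every dimension, some $(n,Q)$-algorithm achieves
$\E\|\na F(\hat x)\|\le\epsilon$ on all problems satisfying Assumptions 1, 2, 3$X$ and 4$Y$.
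\end{defn}

The budget $Q$ may depend arbitrarily on $\epsilon,\Delta,L_0,L_1,\sigma_0,\sigma_1$. For $\sigma_0=0$,
Corollary 3.4 and Lemma 2.3 of \citet{liu2023} give
\begin{equation}\label{eq:source}
N_{XY}=O\left((1+\sigma_1^2)H\right)
\end{equation}
in all four cases. Their proof bounds the average gradient norm, so a uniformly random iterate can be
returned.

\section{Algorithm and Results}

We first describe the method that attains our upper bounds, and then state the results.

\subsection{Clipped Gradient Descent with Sample Reuse}

Let $\cl(g)\coloneqq g/(\|g\|+\epsilon)$. Algorithm \ref{alg} takes $P$ clipped steps on each batch and
never returns to it.

\begin{algorithm}[H]
\caption{Clipped Gradient Descent with Sample Reuse\label{alg}}
\textbf{Input:} $x_1=0$, batch size $K$, reuse length $P$, step size $\eta$, horizon $T$

\textbf{for} $t=1$ \textbf{to} $T$ \textbf{do}

\quad If $P$ divides $t-1$, draw $K$ new samples and let $\hat f$ be the average of their losses

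\quad $v_t=\cl(\na\hat f(x_t))$ and $x_{t+1}=x_t-\eta v_t$

\textbf{end for}

\textbf{Output:} a uniformly random point among $x_1,\dots,x_T$
\end{algorithm}

\subsection{Sample Complexity Guarantees}

The three theorems below are proved in Appendix \ref{app:main}.

\begin{thm}\label{thm:BB}
For every $\sigma\in(0,1]$, we have $cH\le N_{BB}\le CH$.
\end{thm}

The constant $c$ does not depend on $\sigma$, whereas $N_{BB}=1$ at $\sigma=0$. In particular, for
$\sigma_0=0$ and $0<\sigma_1\le1/8$, Normalized STORM with batch size one uses the optimal number of
samples in its joint dependence on $\Delta,L_0,L_1$ and $\epsilon$. Storing the data brings no
improvement over streaming it. For $L_1=\sigma_1=0$, the theorem says that the term
$\Delta L_0/\epsilon^2$, usually read as a purely computational cost, is a requirement on the amount of
data whenever the variance is positive.

\begin{thm}\label{thm:AB}
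For every $\sigma\in(0,1]$,
\[
\frac{cH}{\log(H/\sigma)}\le N_{AB}\le C\left(1+\frac{H}{1+\log(1/\sigma)}\right).
\]
\end{thm}

The two sides match whenever $\sigma\le H^{-a}$ for a fixed $a>0$, and they always agree within a factor
$O(\log H)$. Reducing the noise by any power of $\epsilon$ thus saves at most a logarithmic factor. As
$H\to\infty$, a bounded number of samples suffices if and only if $\sigma\le\exp(-\Omega(H))$. At
$\sigma=\exp(-H)$ we get $N_{AB}=O(1)$ and $N_{BB}=\Theta(H)$, which separates the two smoothness
assumptions as much as possible.

\begin{thm}\label{thm:AA}
Let $\sigma_0=0$. If $\sigma_1<1$, then $N_{AA}=N_{BA}=1$. If $\sigma_1>1$ and
$\theta=\min\{1,(\sigma_1-1)/11\}$, then
\[
N_{BA}\ge N_{AA}\ge\frac{c\,\theta^5H}{\log(H/\theta)}.
\]
\end{thm}

For fixed $\sigma_1>1$, this matches \eqref{eq:source} up to a factor $O(\log H)$.

\section{Theoretical Analysis}\label{sec:analysis}

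This section explains the constructions and states the lemmas behind the theorems. The lemmas are
proved in Appendix \ref{app:lemmas}.

We build losses of the form $\frac12\|x\|^2-g_\xi(x)$, indexed by a uniform label $\xi\in[M]$. They are
close to a reference function whose gradient is large until one moves in a particular direction $e_*$.
Any $n$ of the losses conceal this direction. The next definition lists what we need.

\begin{defn}
Let $R,\ell\ge1$, $\gamma\in(0,1/32]$ and $s>0$. An \emph{$(n,R,\gamma,\ell,s)$-template} consists of a
unit vector $e_*\in\R^D$ and functions $\bar g,g_1,\dots,g_M:\R^D\to\R$ with locally Lipschitz
gradients, where $M\ge n$, such that the following hold for all $\|x\|\le2R$.
\begin{itemize}
\item[(T1)] $|\bar g(x)|\le R^2/2$, $\max_\xi|g_\xi(x)|\le R^2/2$, $\|\na\bar g(x)\|\le R/8$ and
$\langle\na\bar g(x),e_*\rangle\ge0$. If $\langle x,e_*\rangle\le2\gamma$, then
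$\|x-\na\bar g(x)\|\ge5\gamma$.
\item[(T2)] $\E|g_\xi(x)-\bar g(x)|^2\le s^2$ and $\E\|\na g_\xi(x)-\na\bar g(x)\|^2\le s^2$.
\item[(T3)] $\E[\ell_\xi(x)^2]\le\ell^2$, where
$\ell_\xi(x)\coloneqq\lip\na g_\xi(x)+\|\na g_\xi(x)\|^2/R^2$.
\item[(T4)] For each $\I\subseteq[M]$ of size $n$, there are a subspace $V_\I\perp e_*$ and a number
$\tau>0$, independent of $x$, such that $g_\xi(x+w)=g_\xi(x)$ whenever $\xi\in\I$, $x\in V_\I$,
$w\perp V_\I$ and $\|w\|\le\tau$.
\end{itemize}
Let $\Pi_*$ be the projection onto $e_*^\perp$. The template is \emph{$\theta$-uniform} if, in addition,
for every $\xi$,
\begin{itemize}
\item[(T5)] $\ell_\xi(x)\le\ell$, $\|\na g_\xi(x)\|\le R/8$ and
$\|\na g_\xi(x)-\na\bar g(x)\|\le(1+\theta)\|\Pi_*(x-\na\bar g(x))\|+s$.
\end{itemize}
\end{defn}

A template has additive noise and constant curvature. When $\sigma_0=L_0=0$, both must instead vanish
with the gradient. To arrange this, we attach an infinite descending ramp in the direction $e_*$, which
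keeps the gradient away from zero everywhere. We then compose with $t\mapsto\log(1+e^t)$. This restores
a finite infimum, and it damps the gradient, the noise and the curvature by a common factor. A random
rotation completes the reduction.

\begin{lem}\label{lem:lift}
Let $\theta\in(0,1]$. Suppose there is an $(n,R,\gamma,\ell,s)$-template with
\begin{equation}\label{eq:conditions}
s\le\frac{\gamma^2\min\{\sigma,\theta\}}{400R},\qquad H\ge\frac{C\ell R^2}{\gamma^2\theta}.
\end{equation}
Then $N_{BB}>n$. If the template is $\theta$-uniform, then $N_{AB}>n$. If moreover
$\sigma_1\ge1+11\theta$, then $N_{AA}>n$.
\end{lem}

\subsection{Towards the Lower Bound under Expected Smoothness}

In a standard chain, progress in the direction $u_{j-1}$ reveals the next direction $u_j$. Our losses
reveal only marked copies $u_j+s_je_S$, where $s_j$ is tiny and $S$ lists the $j$ labels used so far.
Any linear combination of these copies that makes progress along $u_j$ carries a positive mark. The loss
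$\xi$ reads the largest marks. If they contain $\xi$, it switches off the next link. Otherwise it reveals
a copy of $u_{j+1}$ with $\xi$ appended to the list. Each link therefore uses up one sample.

The difficulty is that reading a mark normally puts $e_S$ into the gradient, and the algorithm could then
subtract it. We avoid this by making the loss depend locally only on inner products with the marked
copies. Switching off a link on the basis of a tiny mark creates very large derivatives. At any fixed
point, however, this affects a number of labels that does not grow with $M$, so second moments do not
detect it.

\begin{lem}\label{lem:B}
For every $n\ge1$ and $s>0$, there is an $(n,C\sqrt n,1/32,C,s)$-template.
\end{lem}

\subsection{Towards the Lower Bounds under Almost Sure Smoothness}

Under Assumption 3A, a loss can react only to a mark of constant size. We therefore follow each use of a
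sample by $k$ noiseless links, each of which doubles the relative size of the mark.

A linear doubling map would again leak the unmarked direction, this time through its adjoint in the
gradient. The key observation is that the leak has a sign. We restrict each block to the cone generated
by the marked copies and pass to a Moreau envelope. The leak then points out of the cone, and the
constraint absorbs it exactly. The same construction gives the threshold in Theorem \ref{thm:AA}. A loss
that switches off a link omits a part of the population gradient, and its relative error exceeds one by
only $O(\theta)$.

\begin{lem}\label{lem:A}
Let $\theta\in(0,1]$, let $n,k\ge1$ be integers with $2^k\ge n$, and put $m=n(k+1)+1$. There is a
$\theta$-uniform $(n,\,8\sqrt{m+1},\,c\theta^2,\,2,\,72m^{3/2}2^{-k/2})$-template.
\end{lem}

\subsection{Towards the Upper Bounds}

Under Assumption 3A, the dependence of the iterate on the current batch grows at most geometrically.
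The doubling above is thus the fastest possible, up to a constant in the exponent. Write
$\mu(x)\coloneqq\|\na F(x)\|+\epsilon$.

\begin{lem}\label{lem:track}
Under Assumptions 2, 3A and 4B, Algorithm \ref{alg} with $\eta=1/(8\Lambda)$ satisfies, for all $t$,
\[
\E\big[\mu(x_t)\,\|v_t-\cl(\na F(x_t))\|\big]\le\frac{4\sigma e^{(P-1)/2}}{\sqrt K}\,\E[\mu(x_t)].
\]
If $P=1$, Assumption 3A may be replaced by 3B.
\end{lem}

\section{Conclusion}

Small noise makes non-convex stochastic optimization as cheap as the deterministic problem in gradient
evaluations, but not in data. Under the expected assumptions of \citet{liu2023}, a constant fraction of
the steps needs a new sample at every positive noise level. Almost sure smoothness allows a logarithmic
amount of reuse, and an almost sure relative error below one allows unlimited reuse.

Some questions remain. Under Assumption 3A, our bounds differ by a factor $\log H$ when the noise level
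is constant, and Theorem \ref{thm:AA} does not cover $\sigma_1=1$. The hard instances have at least
exponential dimension, which we have not tried to reduce. Finally, our algorithms access the losses
through local queries, and we do not know what happens if each sampled loss is given in full.

\appendix

\section{Proofs of the Main Theorems}\label{app:main}

\subsection{Lower Bounds}

In each case we choose an integer $n$ and show that the sample complexity exceeds it. If $n=0$, this
holds by definition.

For Theorem \ref{thm:BB}, take $\theta=1$ and $n=\lfloor cH\rfloor$. The template of Lemma \ref{lem:B}
satisfies the second condition in \eqref{eq:conditions} if $c$ is small, and the first if we choose $s$
small. Lemma \ref{lem:lift} gives $N_{BB}>n$.

For Theorem \ref{thm:AB} take $\theta=1$, and for Theorem \ref{thm:AA} take $\theta$ as stated there.
Put
\[
\sigma'=\min\{\sigma,\theta\},\qquad k=\lceil C_1\log(H/\sigma')\rceil,\qquad
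n=\lfloor c_1\theta^5H/k\rfloor,
\]
and use Lemma \ref{lem:A}. Since $m+1\le4nk\le4c_1\theta^5H$, a small absolute constant $c_1$ ensures
both $m+1\le H$ and the second condition in \eqref{eq:conditions}. The first condition and $2^k\ge n$
then follow from $2^{k/2}\ge CH^2/(\sigma')^5$. This holds for a large absolute constant $C_1$, because
$H/\sigma'\ge2$. Lemma \ref{lem:lift} gives both bounds, with $\sigma'=\sigma$ in Theorem \ref{thm:AB}
and $\sigma'=\theta$ in Theorem \ref{thm:AA}. Finally, $N_{BA}\ge N_{AA}$ because 3A implies 3B. \qed

\subsection{Upper Bounds}

Run Algorithm \ref{alg} with $\eta=1/(8\Lambda)$, $K=2^{12}$ and $T=\lceil32H\rceil$. Take $P=1$ for
Theorem \ref{thm:BB}, and $P=1+\lfloor2\log(1/\sigma)\rfloor$ for Theorem \ref{thm:AB}. The coefficient
in Lemma \ref{lem:track} is then at most $1/16$. Write $G_t=\|\na F(x_t)\|$. Since
$L_0+L_1G_t\le\Lambda\mu(x_t)$ and $\|v_t\|\le1$, Lemmas \ref{lem:descent} and \ref{lem:track} give
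\[
\E[F(x_t)-F(x_{t+1})]\ge\eta\,\E\left[\frac{G_t^2}{G_t+\epsilon}-\frac{G_t+\epsilon}{8}\right]
\ge\frac\eta8\,\E[5G_t-3\epsilon].
\]
The last step uses $G^2/(G+\epsilon)\ge(3G-\epsilon)/4$. Summing over $t$ yields
$\frac1T\sum_t\E G_t\le\frac35\epsilon+\frac{64H}{5T}\epsilon\le\epsilon$. The algorithm draws
$K\lceil T/P\rceil$ samples, which proves both upper bounds.

Now assume 4A with $\sigma_0=0$ and $\sigma_1<1$. Draw one sample and let $g=\na f(\cdot,\Xi_1)$. With
$\kappa=(1-\sigma_1^2)^{1/2}$, squaring 4A gives
\[
2\langle g,\na F\rangle\ge\|g\|^2+\kappa^2\|\na F\|^2\ge2\kappa\|g\|\|\na F\|.
\]
Put $\epsilon'=(1-\sigma_1)\epsilon/2$ and $\eta=\kappa/(L_0/\epsilon'+L_1)$. Iterate
$x\leftarrow x-\eta g(x)/\|g(x)\|$ until $\|g(x)\|\le2\epsilon'$. At that point
$\|\na F(x)\|\le\|g(x)\|/(1-\sigma_1)\le\epsilon$. Before it, $\|\na F(x)\|\ge\|g(x)\|/2>\epsilon'$, so
each step decreases $F$ by at least $\eta\kappa\epsilon'/2$ by Lemma \ref{lem:descent}. The number of
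steps is therefore bounded independently of the dimension. \qed

\section{Missing Proofs in Section \ref{sec:analysis}}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:lift}}

\textbf{Step 1: removing the stationary points.} Let $U\in\R^{d\times D}$ have orthonormal columns, and
put $u_*=Ue_*$. Define
\[
\rho(x)=\begin{cases}x,&\|x\|\le R,\\(2R-R^2/\|x\|)\,x/\|x\|,&\|x\|>R,\end{cases}
\qquad t(x)=\langle x,u_*\rangle-\tfrac1{32}\|x-\rho(x)\|.
\]
Then $\|\rho\|<2R$. Both $\rho$ and $\|x-\rho(x)\|=(\|x\|-R)_+^2/\|x\|$ are $1$-Lipschitz and have
$C/R$-Lipschitz derivatives. For $\|x\|>R$ and $\hat x=x/\|x\|$,
\begin{equation}\label{eq:t}
t(x)=\langle\rho(x),u_*\rangle+\|x-\rho(x)\|\left(\langle\hat x,u_*\rangle-\tfrac1{32}\right).
\end{equation}
Define $h$ and $\chi$ by $h(0)=0$, $\chi(0)=0$, $\na h(x)=x\min\{1,R/\|x\|\}$ and
$\chi'(t)=\min\{4(t-\gamma)_+,2R\}$. Set
\[
G_\xi(x)=h(x)-g_\xi(U^\top\rho(x))-\chi(t(x)),
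\]
and define $\bar G$ in the same way from $\bar g$. We claim that
\begin{equation}\label{eq:Gbar}
\gamma\le\|\na\bar G(x)\|\le4R\ \text{ for all }x,\qquad\|\na\bar G(x)\|\ge R/4\ \text{ for }\|x\|>R.
\end{equation}
The upper bound follows from the triangle inequality. If $\|x\|\le R$, put $z=U^\top x$. Then
$t=\langle z,e_*\rangle$ and
\begin{equation}\label{eq:inside}
U^\top\na\bar G(x)=z-\na\bar g(z)-\chi'(t)e_*.
\end{equation}
For $t\le2\gamma$, this has norm at least $5\gamma-4\gamma$ by (T1). For $t>2\gamma$, we have
$\chi'(t)\ge2t$, so its $e_*$-component is at most $-t$.

If $\|x\|>R$, then $\na\bar G(x)$ is within $R/8+R/16$ of $R\hat x-\chi'(t)u_*$. When
$\langle\hat x,u_*\rangle\le\sqrt3/2$, the point $R\hat x$ is at distance at least $R/2$ from the ray
spanned by $u_*$. Otherwise \eqref{eq:t} gives $t\ge\sqrt3R/2$, so $\chi'(t)\ge\sqrt3R$. In both cases
$\|R\hat x-\chi'(t)u_*\|\ge R/2$, which proves \eqref{eq:Gbar}.

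\textbf{Step 2: damping.} Let $\varphi(t)=\log(1+e^t)$ and $B=R^2/\theta$. Define
\[
\tilde f_\xi=B\varphi(G_\xi/B),\quad\tilde F=\E\tilde f_\xi,\quad q_\xi=\varphi'(G_\xi/B),\quad
q=\varphi'(\bar G/B),\quad v=q\na\bar G.
\]
We have $0<\varphi''\le\varphi'\le1$, so $\log\varphi'$ is $1$-Lipschitz. Since
$|G_\xi-\bar G|\le R^2$, it follows that $|q_\xi/q-1|\le2|G_\xi-\bar G|/B\le2\theta$. Hence
\begin{equation}\label{eq:damp}
\|\na\tilde f_\xi-v\|\le\left((1+2\theta)\frac{\|\na G_\xi-\na\bar G\|}{\|\na\bar G\|}
+\frac{2|G_\xi-\bar G|}{B}\right)\|v\|.
\end{equation}
Put $s'=4s/\gamma\le\theta/100$. By (T2), \eqref{eq:Gbar} and \eqref{eq:damp},
\begin{equation}\label{eq:var}
\E\|\na\tilde f_\xi-v\|^2\le(s')^2\|v\|^2,\qquad\|\na\tilde F-v\|\le s'\|v\|,\qquad
\|\na\tilde F\|\ge\|v\|/2\ge\gamma q/2.
\end{equation}

If the template is $\theta$-uniform, then $\|\na G_\xi-\na\bar G\|\le(1+2\theta)\|\na\bar G\|$. For
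$\|x\|\le R$, this follows from (T5), \eqref{eq:inside} and $s\le\theta\gamma$. For $\|x\|>R$, the left
side is at most $R/4$. So \eqref{eq:damp} is at most $(1+10\theta)\|v\|$, and for every $\xi$,
\begin{equation}\label{eq:as}
\|\na\tilde f_\xi-\na\tilde F\|\le\frac{1+10\theta+s'}{1-s'}\|\na\tilde F\|
\le(1+11\theta)\|\na\tilde F\|.
\end{equation}

For smoothness, the chain rule gives
\[
\lip\na\tilde f_\xi(x)\le q_\xi(x)\left(\lip\na G_\xi(x)+\|\na G_\xi(x)\|^2/B\right)
\le Cq(x)\left(1+\ell_\xi(U^\top\rho(x))\right).
\]
Moreover $q\le1$, and $\log q$ is $4$-Lipschitz by \eqref{eq:Gbar}. Integrate along a segment, and use
Minkowski's inequality, (T3) and \eqref{eq:var}. This yields
\begin{equation}\label{eq:smooth}
\left(\E\|\na\tilde f_\xi(x)-\na\tilde f_\xi(y)\|^2\right)^{1/2}\le
\begin{cases}C\ell\|x-y\|&\text{for all }x,y,\\
C(\ell/\gamma)\|\na\tilde F(x)\|\,\|x-y\|&\text{if }\|x-y\|\le1.\end{cases}
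\end{equation}
For a uniform template, the same bounds hold for each $\xi$.

\textbf{Step 3: scaling.} Let $f(x,\xi)=(a/b)\tilde f_\xi(bx)$, where $a=12\epsilon/\gamma$ and
$b=c\gamma\Lambda/\ell$ for a small $c$. Assumption 2 holds because there are finitely many labels. If
$L_0/\epsilon\ge\Lambda/2$, the first line of \eqref{eq:smooth} gives 3B. Otherwise
$L_1\ge\Lambda/2\ge b$, and the second line gives 3B. For a uniform template we get 3A in the same way.

By \eqref{eq:var}, $\|v\|\le4R$ and \eqref{eq:conditions}, the root mean square of the noise is at most
\[
\min\{2s'\|\na F\|,\,4aRs'\}\le\tfrac\sigma2\min\{\|\na F\|,\epsilon\}
\le\max\{\sigma_0,\sigma_1\|\na F\|\},
\]
which gives 4B. For a uniform template and $\sigma_1\ge1+11\theta$, \eqref{eq:as} gives 4A. Since
$F\ge0$ and $F(0)\le aB\varphi(1/2)/b\le C\epsilon\ell R^2/(\gamma^2\theta\Lambda)$, Assumption 1
follows from \eqref{eq:conditions}. Finally, if $t(bx)\le\gamma$, then $\bar G(bx)\ge-R^2/2$ and
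$q(bx)\ge1/3$. By \eqref{eq:var},
\begin{equation}\label{eq:large}
t(bx)\le\gamma\quad\Longrightarrow\quad\|\na F(x)\|\ge2\epsilon.
\end{equation}

\textbf{Step 4: random rotation.} Fix $Q$ and an $(n,Q)$-algorithm, and draw $U$ uniformly. Condition on
the labels and on the random seed. Choose $\I$ of size $n$ containing all drawn labels, and let $\Pi$
project onto $V_\I$. There are finitely many sets $\I$, so one $\tau$ serves for all of them.

Form surrogate losses by replacing $G_\xi(x)$ with $h(x)-g_\xi(\Pi U^\top\rho(x))$. Let
$x^1,\dots,x^{Q+1}$ be $b$ times the queries and the output of the algorithm on the surrogates. These
points depend on $U$ only through $U\Pi$. Given $U\Pi$, the restriction of $U$ to $V_\I^\perp$ is a
uniformly random isometry into $(UV_\I)^\perp$. Therefore
\[
\E\|(\Id-\Pi)U^\top\rho(x^i)\|^2\le4R^2D/(d-D).
\]
If $d\ge D+16(Q+1)R^2D/\min\{\tau,\gamma\}^2$, Markov's inequality shows that, with probability at least
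$3/4$, every $x^i$ lies in the open set
\[
\mathcal O=\{x:\|(\Id-\Pi)U^\top\rho(x)\|<\min\{\tau,\gamma\}\}.
\]
On $\mathcal O$ we have $\langle\rho(x),u_*\rangle<\gamma$, because $e_*\perp V_\I$. If $\|x\|>R$, then
$\|\rho(x)\|\ge1$, so also $\langle\hat x,u_*\rangle<1/32$. By \eqref{eq:t}, $t<\gamma$ on all of
$\mathcal O$. Together with (T4), this shows that the true and surrogate losses with labels in $\I$
coincide on $\mathcal O$.

By induction over the queries, the true run equals the surrogate run on this event. Then
\eqref{eq:large} shows that the expected gradient norm at the output is at least $3\epsilon/2$ on
average over $U$, and hence for some fixed $U$. \qed

\subsection{Proof of Lemma \ref{lem:B}}

\textbf{A smoothed maximum.} Let $\sm(z)=\max_p\{\langle p,z\rangle-\|p\|^2/8\}$, where $p$ ranges over
the probability simplex. Its gradient is the projection of $4z$ onto the simplex, the sparsemax of
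\citet{martins2016}. So $\|\na\sm\|\le1$, $\na\sm$ is $4$-Lipschitz, and
$\max z-1/8\le\sm(z)\le\max z$. Put $\delta=1/(8\,n!)$. We use the following fact.
\begin{itemize}
\item[($\star$)] Let $z$ be supported on a set $Z$ of at most $n!$ coordinates, with
$\sum_Sz_S\ge1/2$. Let $\|h\|_\infty\le\delta/4$, with $h_S=h_0$ for all $S\in Z$. Then
$\sm(z)\ge2\delta$ and $\sm(z+h)=\sm(z)+h_0$.
\end{itemize}
Indeed, the maximizer is $p_S=4(z_S-\vartheta)_+$, where the threshold $\vartheta$ is determined by
$\sum_Sp_S=1$. Thus $1/4\ge1/2-|Z|\vartheta$, which gives $\vartheta\ge2\delta$. So $p$ is supported on
$Z$, and $\sm(z)=\vartheta+\|p\|^2/8\ge2\delta$. For $z+h$, the threshold $\vartheta+h_0$ produces the
same $p$.

\textbf{Construction.} Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on
$[1,\infty)$. Let $\Theta(t)=4\arctan t+2\pi$. The variable is
$x=(a_1,z_1,\dots,a_n,z_n,a_{n+1})$, with $a_j\in\R$ and $z_j\in\R^{[M]^j}$, and $e_*$ is the direction
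of $a_{n+1}$. Let $R=C\sqrt n$. The numbers $s_1,\dots,s_n\in(0,1)$ and $M$ are chosen below. For
$j\in[n]$ and $S\in[M]^j$, define
\begin{align*}
\zeta_j&=z_j/s_j,&
\omega_{j,S}&=\Psi\Big(\frac{\zeta_{j,S}}\delta\Big)\,
\Psi\Big(1+\frac{\zeta_{j,S}-\sm(\zeta_j)}\delta\Big),\\
\hat a_j&=a_j+s_j^2\sm(\zeta_j),&
\check a_{j,\xi}&=a_j+s_j^2\sm\Big(\zeta_j+(2R+1)\sum_{S'\not\ni\xi}\omega_{j-1,S'}\,e_{(S',\xi)}\Big),\\
&&k_{j,\xi}&=1-\Psi\Big(\sum_{S\ni\xi}\omega_{j,S}\Big).
\end{align*}
Here $S'$ ranges over $[M]^{j-1}$, and $a_0=\hat a_0=k_{0,\xi}=\omega_{0,\emptyset}=1$ and
$\check a_{n+1,\xi}=a_{n+1}$. Set
\[
\bar g(x)=\sum_{j=1}^{n+1}\Psi(a_{j-1})\Theta(a_j),\qquad
g_\xi(x)=\sum_{j=1}^{n+1}k_{j-1,\xi}\,\Psi(\hat a_{j-1})\,\Theta(\check a_{j,\xi}).
\]

\textbf{Proof of (T1).} All summands lie in $[0,4\pi]$, and all partial derivatives of $\bar g$ lie in
$[0,C]$. This gives the size and sign conditions if the constant in $R$ is large. If
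$a_{n+1}\le1/16$, let $j$ be the first index with $a_j<1$. Since $\Theta'\ge2$ on $[-1,1]$, we get
$a_j-\partial_{a_j}\bar g\le a_j-\Theta'(a_j)\le-1$.

\textbf{Proof of (T2) and (T3).} Fix $\|x\|\le2R$. Call $S\in[M]^j$ \emph{heavy} if
$z_{j,S}\ge\delta s_j/2$. At most $16R^2/(\delta s_j)^2$ sequences of length $j$ are heavy, and every
other $\omega_{j,S}$ vanishes near $x$. Differentiating the definition of $\omega_{j,S}$ gives
\[
\sum_S\big(\omega_{j,S}+\|\na\omega_{j,S}\|+\lip\na\omega_{j,S}\big)(x)
\le\Gamma_j\coloneqq\frac{CR^2}{(\delta s_j)^4}.
\]
Let $\Gamma_0=1$ and $\varepsilon\in(0,1/8]$, and choose successively
$s_j=\varepsilon/((2R+1)\Gamma_{j-1})$. None of these numbers depends on $M$.

The function $\phi_j(z)=s_j^2\sm(z/s_j)$ satisfies $|\phi_j(z)|\le s_j\|z\|+s_j^2$,
$\|\na\phi_j\|\le s_j$ and $\lip\na\phi_j\le4$. We have $\hat a_j-a_j=\phi_j(z_j)$ and
$\check a_{j,\xi}-a_j=\phi_j(z_j+\beta(z_{j-1}))$, for a map $\beta$ such that $\|\beta\|$, $\|D\beta\|$
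and $\lip D\beta$ are at most $\varepsilon$ at $x$. Both differences therefore have value and gradient
of size at most $C\varepsilon$, and their gradients have $\lip$ at most $C$.

Call $\xi$ \emph{exposed} if it occurs in a heavy sequence. If $\xi$ is not exposed, then every
$k_{j,\xi}$ equals $1$ near $x$, so
\[
|g_\xi(x)-\bar g(x)|+\|\na g_\xi(x)-\na\bar g(x)\|\le Cn\varepsilon,\qquad\lip\na g_\xi(x)\le C.
\]
The second bound has no factor $n$ because the $j$-th summand involves only blocks $j-1$ and $j$. Choose
$\varepsilon$ with $Cn\varepsilon\le\min\{s,1\}/2$. Then $\ell_\xi(x)\le C$ for these labels.

The number of exposed labels is bounded independently of $M$ and $x$. So are $|g_\xi(x)|$,
$\|\na g_\xi(x)\|$ and $\lip\na g_\xi(x)$ for every label, by the bounds $\Gamma_j$. The contribution of
exposed labels to the expectations in (T2) and (T3) thus tends to zero as $M\to\infty$, uniformly in
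$x$. A large $M$ gives both properties.

\textbf{Proof of (T4).} Call a sequence \emph{known} if its entries are distinct and lie in $\I$. There
are at most $n!$ known sequences of each length. Let $V_\I$ be spanned by the vectors that equal
$(a_j,z_j)=(1,s_je_S)$ in one block $j\in[n]$ and vanish elsewhere, with $S$ known. Then
$V_\I\perp e_*$. For $x\in V_\I$, each $\zeta_j$ is supported on known sequences and sums to $a_j$.

Let $\xi\in\I$, $w\perp V_\I$ and $\|w\|\le\tau\coloneqq\delta\min_js_j/4$. Adding $w$ changes each
coordinate of $\zeta_j$ by at most $\delta/4$. If it changes $a_j$ by $w_j$, then by orthogonality it
changes every known coordinate of $\zeta_j$ by $-w_j/s_j^2$. We show that the $j$-th summand of $g_\xi$
is the same at $x$ and $x+w$.

Suppose first that $j\ge2$. If $a_{j-1}<1/2$, then $\hat a_{j-1}\le1/2+\tau+\varepsilon<3/4$ at both
points, and the summand vanishes at both. Otherwise ($\star$) applies to $\zeta_{j-1}$ and shows that
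$\hat a_{j-1}$ is unchanged. The weights $\omega_{j-1,S}$ are unchanged as well:
\begin{itemize}
\item For unknown $S$, the first factor is $0$ at both points.
\item For known $S$, the second factor is unchanged by ($\star$). If it is nonzero, then
$\zeta_{j-1,S}>7\delta/4$ at $x$, so the first factor is $1$ at both points.
\end{itemize}
Hence $k_{j-1,\xi}$ is unchanged. The largest coordinate of $\zeta_{j-1}$ is at least $2\delta$, so it
belongs to a known sequence $S^*$, and $\omega_{j-1,S^*}=1$. If $\xi\in S^*$, then $k_{j-1,\xi}=0$ and
we are done. This always happens for $j=n+1$, since a known sequence of length $n$ contains all of $\I$.

It remains to treat $j\le n$ with $\xi\notin S^*$. This includes $j=1$, with $S^*=\emptyset$. The
argument of $\sm$ in $\check a_{j,\xi}$ is supported on known sequences, and its sum is at least
$a_j+2R+1\ge1$. By ($\star$), $\check a_{j,\xi}$ is unchanged. \qed

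\subsection{Proof of Lemma \ref{lem:A}}

\textbf{Cones and linear maps.} Let $M=2^k$, $u=\one/\sqrt M\in\R^M$ and $J=uu^\top$. For
$0\le i\le k$, put
\[
W_i=J+2^{i-k}(\Id-J).
\]
Then $W_k=\Id$, $W_i\one=\one$, and for $i<k$,
\begin{equation}\label{eq:amp}
(\Id-J/2)\,W_i=\tfrac12W_{i+1},\qquad(\Id-J/2)\,W_{i+1}=2W_i-\tfrac32J.
\end{equation}
Let $c_\xi=W_0e_\xi/\|W_0e_\xi\|$. The tangent of the angle between $c_\xi$ and $u$ is at most
$M^{-1/2}$, so $\|c_\xi-u\|\le M^{-1/2}$.

The \emph{levels} are the pairs $(t,i)\in[n]\times\{0,\dots,k\}$ in lexicographic order, followed by
$(n+1,0)$. Number them $j=1,\dots,m$. Level $j=(t,i)$ has the space
$\R^{[M]^{t-1}}\otimes\R^M=\R^{[M]^t}$ and the cone $\C_j$ generated by the vectors
\[
e_S\otimes W_ie_\zeta,\qquad S\in[M]^{t-1},\ \zeta\in[M].
\]
These generators have norm at most one and nonnegative entries. In particular, any two vectors in $\C_j$
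have a nonnegative inner product. For $i=k$, the generators are the basis vectors $e_{(S,\zeta)}$. Level
$0$ is $\R$, with basis vector $e_\emptyset=1$ and $\C_0=[0,\infty)$.

Define linear maps from level $j-1$ to level $j=(t,i)$ by
\begin{align*}
A_{j,\xi}&=\bar A_j=\Id\otimes(\Id-J/2)&&\text{if }i\ge1,\\
A_{j,\xi}\,e_S&=1[\xi\notin S]\,e_S\otimes c_\xi,\qquad\bar A_je_S=e_S\otimes u&&\text{if }i=0.
\end{align*}
All of them have norm at most one. We have $\bar A_j\C_{j-1}\subseteq\C_j$ and
$\|\bar A_jy\|\ge\|y\|/2$. Let $E_j=A_{j,\xi}-\bar A_j$, which is zero unless $i=0$. For $i=0$, the map
$\bar A_j$ is an isometry, and $E_je_S=e_S\otimes d_{S,\xi}$ with $\|d_{S,\xi}\|\le1$ and
$\E\|d_{S,\xi}\|^2\le(n+1)/M\le m/M$. Hence, for all $j$ and all fixed $y,y'$ of norm at most one,
\begin{equation}\label{eq:E}
\|E_j\|\le1,\qquad\|E_jy\|\le\|\bar A_jy\|,\qquad\E\|E_jy\|^2\le\frac mM,\qquad
\E\|E_j^\top y'\|^2\le\frac mM.
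\end{equation}

\textbf{Construction.} Let $\K$ be the compact convex set of all $y=(y_1,\dots,y_m,y_*)$ with
$y_j\in\C_j$, $\|y_j\|\le1$ and $y_*\in[0,1]$. Let $e_*$ be the direction of $y_*$, and let $b_j$ be the
all-ones vector of level $j$, normalized to unit length. Put $y_0=1$, $\psi_j=(1-\|y_j\|^2)^2$ and
$\kappa=4+20/\theta$. Define
\[
\Phi_\xi(y)=\sum_{j=1}^m\left(\psi_j\langle y_j,A_{j,\xi}y_{j-1}\rangle+\frac\kappa2\|y_j\|^2
-\frac{\langle b_j,y_j\rangle}{\sqrt M}\right)+y_*\Big(\|y_m\|^2-\frac12\Big).
\]
Define $\bar\Phi$ by using $\bar A_j$ in place of $A_{j,\xi}$ and omitting the terms with $b_j$. The
$j$-th block of the gradient is
\begin{equation}\label{eq:grad}
\na_j\Phi_\xi=\psi_jA_{j,\xi}y_{j-1}
+\big(\kappa-4(1-\|y_j\|^2)\langle y_j,A_{j,\xi}y_{j-1}\rangle\big)y_j
+\psi_{j+1}A_{j+1,\xi}^\top y_{j+1}-\frac{b_j}{\sqrt M},
\end{equation}
where the third term is replaced by $2y_*y_m$ for $j=m$.

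On $\K$, the Hessians of $\Phi_\xi$ and $\bar\Phi$ are block tridiagonal, with blocks of norm at most
$C\kappa$. So we can choose $\alpha=c\theta^2\le1$ such that $\alpha\na\Phi_\xi$ and $\alpha\na\bar\Phi$
are $\theta/4$-Lipschitz on $\K$, and $\alpha\Phi_\xi,\alpha\bar\Phi\le m+1$ there. Set
$R=8\sqrt{m+1}$, $\gamma=\alpha/32$ and
\begin{equation}\label{eq:g}
g_\xi(x)=\max_{y\in\K}\Big\{\langle x,y\rangle-\tfrac12\|y\|^2+\alpha\Phi_\xi(y)\Big\}.
\end{equation}
Define $\bar g$ likewise from $\bar\Phi$.

The objective in \eqref{eq:g} is strongly concave on $\K$. Its maximizer $y^\xi$ equals $\na g_\xi(x)$,
and it is the projection of $x+\alpha\na\Phi_\xi(y^\xi)$ onto $\K$. The same holds for
$y=\na\bar g(x)$ and $\bar\Phi$. Since projections are nonexpansive, $\na g_\xi$ and $\na\bar g$ are
$4/3$-Lipschitz, and
\begin{equation}\label{eq:prox}
\|y^\xi-y\|\le\frac{\alpha}{1-\theta/4}\,\|\na\Phi_\xi(y)-\na\bar\Phi(y)\|.
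\end{equation}
All gradients lie in $\K$, so they have norm at most $R/8$ and a nonnegative $e_*$-component. For
$\|x\|\le2R$, the values lie in $[0,R^2/4+m+1]$. This proves (T3) and all but the last assertions of
(T1) and (T5), with $\ell=2$.

\textbf{Proof of (T1).} Let $y=\na\bar g(x)$. Put $r_j=0$ if $\|y_j\|=1$, and otherwise
\[
r_j=\max\{\psi_j\|\bar A_jy_{j-1}\|,\ (\kappa-4)\|y_j\|\}.
\]
We claim that
\begin{equation}\label{eq:res}
\|x_j-y_j\|\ge\alpha r_j.
\end{equation}
Suppose $\|y_j\|<1$, and let $p=\psi_j\bar A_jy_{j-1}+(\kappa-4)y_j\in\C_j$. Inner products within a
cone are nonnegative, and $\bar A_{j+1}p\in\C_{j+1}$ for $j<m$. So $\|p\|\ge r_j$, and \eqref{eq:grad}
for $\bar\Phi$ gives $\langle\na_j\bar\Phi(y),p\rangle\ge\|p\|^2$. The direction $p$ is feasible at
$y_j$, so optimality gives $\langle x_j-y_j+\alpha\na_j\bar\Phi(y),p\rangle\le0$. This proves
\eqref{eq:res}.

If some $\|y_j\|<1$, take the first such $j$. Then $\|\bar A_jy_{j-1}\|\ge1/2$. Either
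$\|y_j\|\ge1/4$ or $\psi_j\ge1/2$, so $r_j\ge1/4$. If all $\|y_j\|=1$, then $y_*$ is the projection of
$x_*+\alpha/2$ onto $[0,1]$, so $x_*\le2\gamma$ implies $y_*-x_*\ge\alpha/2$. In both cases
$\|x-y\|\ge\alpha/4\ge5\gamma$.

\textbf{Proof of (T5) and (T2).} By \eqref{eq:grad}, $\na\Phi_\xi(y)-\na\bar\Phi(y)$ is the sum of four
vectors whose $j$-th blocks are
\begin{equation}\label{eq:four}
\psi_jE_jy_{j-1},\qquad-4(1-\|y_j\|^2)\langle y_j,E_jy_{j-1}\rangle y_j,\qquad
\psi_{j+1}E_{j+1}^\top y_{j+1},\qquad-b_j/\sqrt M.
\end{equation}
The third is absent for $j=m$. By \eqref{eq:E}, the first three have norms at most $r_j$,
$4r_j/(\kappa-4)$ and $r_{j+1}/(\kappa-4)$. Thus \eqref{eq:prox} and \eqref{eq:res} give
\[
\|y^\xi-y\|\le\frac{1+\theta/4}{1-\theta/4}\,\|\Pi_*(x-y)\|+2\sqrt{m/M},
\]
which implies (T5).

The expectation bounds in \eqref{eq:E}, applied to \eqref{eq:four} and \eqref{eq:prox}, give
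$(\E\|y^\xi-y\|^2)^{1/2}\le10m/\sqrt M$. For the values, let $\Omega_\xi=\Phi_\xi-\bar\Phi$. Comparing
the two maximizers gives
\[
\alpha\Omega_\xi(y)\le g_\xi(x)-\bar g(x)\le\alpha\Omega_\xi(y^\xi).
\]
The function $\Omega_\xi$ is $7\sqrt m$-Lipschitz on $\K$ by \eqref{eq:four}, and
$(\E\,\Omega_\xi(y)^2)^{1/2}\le2m^{3/2}/\sqrt M$ by \eqref{eq:E}. Hence
$(\E|g_\xi(x)-\bar g(x)|^2)^{1/2}\le72m^{3/2}/\sqrt M$, which proves (T2).

\textbf{Proof of (T4).} Call the generator $e_S\otimes W_ie_\zeta$ \emph{known} if the entries of
$(S,\zeta)$ are distinct and lie in $\I$. Let $V_j$ be the span of the known generators of level $j$,
and let $V_\I=V_1\times\dots\times V_m\times\{0\}$. Level $m$ has sequences of length $n+1$, so
$V_m=\{0\}$. Let $\K'\subseteq\K\cap V_\I$ consist of the points of $\K$ with $y_*=0$ whose blocks are
nonnegative combinations of known generators.

Fix $\xi\in\I$ and $x\in V_\I$, and now let $y$ maximize the objective in \eqref{eq:g} over $\K'$. We
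show that $y$ is also the maximizer over $\K$ at $x+w$, for every small $w\perp V_\I$, including $w=0$.
Since $\langle w,y\rangle=0$, this proves (T4).

The optimality conditions over $\K'$ provide multipliers $\lambda_j\ge0$, with $\lambda_j=0$ unless
$\|y_j\|=1$, such that
\[
p_j\coloneqq x_j-(1+\lambda_j)y_j+\alpha\na_j\Phi_\xi(y)
\]
is orthogonal to $y_j$ and has a nonpositive inner product with every known generator. We examine the
terms of \eqref{eq:grad} at level $j=(t,i)$.
\begin{itemize}
\item The vectors $x_j$, $y_j$ and $A_{j,\xi}y_{j-1}$ lie in $V_j$. For the last one, use the first
identity in \eqref{eq:amp} if $i\ge1$. If $i=0$, use $\xi\in\I$ and the factor $1[\xi\notin S]$.
\item If $i=k$, then $A_{j+1,\xi}^\top y_{j+1}\in V_j$, because it is supported on prefixes of known
sequences. If $j=m$, the third term is zero.
\item In the remaining cases, the second identity in \eqref{eq:amp} shows that
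$A_{j+1,\xi}^\top y_{j+1}$ is an element of $V_j$ minus a nonnegative combination of the vectors
$e_S\otimes\one$.
\end{itemize}
Including the term with $b_j$, we conclude that
\[
p_j=\sum_Se_S\otimes(W_iv_S-\omega_S\one),\qquad\omega_S\ge\omega_0\coloneqq\alpha M^{-(n+2)/2},
\]
where $v_S\in\R^M$ is supported on the set $Z_S$ of those $\zeta$ for which $e_S\otimes W_ie_\zeta$ is
known.

Put $\beta=2^{i-k}\ge1/M$. Since $W_i^2=\beta^2\Id+(1-\beta^2)J$,
\[
\langle p_j,e_S\otimes W_ie_\zeta\rangle=\beta^2v_{S,\zeta}+\pi_S,\qquad
\pi_S\coloneqq\frac{1-\beta^2}{M}\sum_{\zeta'}v_{S,\zeta'}-\omega_S.
\]
For $\zeta\in Z_S$ this is nonpositive, so $\beta^2\sum_\zeta v_{S,\zeta}\le-|Z_S|\pi_S$. Substituting
into the definition of $\pi_S$ gives
\[
\Big(1+\frac{(1-\beta^2)|Z_S|}{\beta^2M}\Big)\pi_S\le-\omega_0,\qquad\text{hence}\qquad
\pi_S\le-\tau,\quad\tau\coloneqq\frac{\omega_0}{1+M^2}.
\]
For $\zeta\notin Z_S$, the inner product equals $\pi_S$. Thus $p_j$ has inner product at most $-\tau$
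with every unknown generator. Also, the derivative of the objective in $y_*$ is $-\alpha/2\le-\tau$,
because $x_*=y_*=0$ and $y_m=0$.

Now let $w\perp V_\I$ with $\|w\|\le\tau$. Replacing $x$ by $x+w$ replaces $p_j$ by $p_j+w_j$. This
vector is still orthogonal to $y_j$, and it has a nonpositive inner product with every generator, known
or unknown. The derivative in $y_*$ remains nonpositive. These are the optimality conditions over $\K$,
and they are sufficient by concavity. \qed

\subsection{Proof of Lemma \ref{lem:track}}

Condition on the past at the start of a batch. Index its iterates by $x_0,\dots,x_{P-1}$, with
directions $v_0,\dots,v_{P-1}$. Define the noiseless trajectory by $y_0=x_0$ and
$y_{t+1}=y_t-\eta\cl(\na F(y_t))$. It is independent of the batch, so Assumptions 2 and 4B give
\[
\E\nu_t\le\sigma/\sqrt K,\qquad\text{where }\nu_t\coloneqq\|\na\hat f(y_t)-\na F(y_t)\|/\mu(y_t).
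\]
For all $g,g'$, we have $\|\cl(g')-\cl(g)\|\le2\|g'-g\|/(\|g\|+\epsilon)$. With
$d_t=\Lambda\|x_t-y_t\|$, it follows that
\[
\|v_t-\cl(\na F(y_t))\|\le2d_t+2\nu_t,\qquad\|\cl(\na F(x_t))-\cl(\na F(y_t))\|\le2d_t.
\]
For $d_t\le1$, this uses Assumption 3A at the base point $y_t$, together with
$L_0+L_1\|\na F\|\le\Lambda\mu$. For $d_t>1$, it holds because $\|\cl\|\le1$. For $t=0$, Assumption 3A
is not needed, as $d_0=0$.

Since $\eta\Lambda=1/8$, we get $d_{t+1}\le\frac54d_t+\frac14\nu_t$, and so
$\E d_t\le(e^{t/4}-1)\sigma/\sqrt K$. Therefore
\[
\E\|v_t-\cl(\na F(x_t))\|\le4\,\E d_t+2\,\E\nu_t\le4e^{t/4}\sigma/\sqrt K.
\]
By smoothness of $F$, the values of $\mu$ at consecutive iterates differ by a factor of at most $9/8$.
Thus $\mu(x_t)\le e^{t/8}\mu(x_0)$ and $\mu(x_0)\le e^{t/8}\E\mu(x_t)$. Combining these bounds, using
$t\le P-1$, and removing the conditioning completes the proof. \qed

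\end{document}
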